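# Approximate Isotonic Regression of Quantized Images in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Weiss, Escande, Bathie and Dong reduced their contrast invariant signal-to-noise ratio to a least squares isotonic regression on a directed graph. For a graph of size $m$ and a relative accuracy $\eta$, their complexity bound ranges from $O(m/\eta)$ to $O(m^2/\eta)$. The best bounds based on network flows also remain superlinear in $m$, even at fixed accuracy. We show that for quantized data a linear cost suffices. For integer data of $B$ bits and arbitrary positive weights, we give deterministic algorithms using $O(m(B+\log\frac1\eta)\log^3\frac B\eta)$ operations on planar graphs, which include 4-connected images, and $O(m(B+\log\frac1\eta)/\eta^2)$ operations on arbitrary graphs. For real data, with weights at least 1 and of sum $n$, the same bounds hold with $B=O(\log(n/\eta))$.

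**Keywords** Isotonic regression, local contrast change, signal-to-noise ratio, planar graph, minimum cut, linear time approximation.

## 1 Introduction

Image quality measures are applied to ever larger pictures, while the bit depth and the required precision hardly change. It is therefore natural to ask whether a measure can be evaluated at a cost per pixel that depends only on these two quantities. We give a positive answer for the most flexible of the measures introduced in [1].

### 1.1 The optimization problem

Let $G=(V,E)$ be a directed graph, possibly with cycles, of size $m=|V|+|E|$. A vector $\alpha\in\mathbb R^V$ is *isotonic* if $\alpha_i\le\alpha_j$ for all $(i,j)\in E$. Given weights $w_i>0$ and data $\beta\in\mathbb R^V$, set

$$\|x\|^2=\sum_i w_ix_i^2,\qquad \mathcal E(\alpha)=\|\alpha-\beta\|^2 .$$

Let $\alpha^\star$ be the isotonic minimizer of $\mathcal E$ and let $\mathcal E^\star=\mathcal E(\alpha^\star)$. For $0<\eta\le 1/2$, we look for an isotonic $\alpha$ such that

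$$\mathcal E(\alpha)\le(1+\eta^2)\,\mathcal E^\star. \tag{1}$$

Since $\alpha^\star$ is a projection onto a convex set, $\|\alpha-\alpha^\star\|^2\le \mathcal E(\alpha)-\mathcal E^\star$. Hence (1) implies

$$\|\alpha-\alpha^\star\|\le\eta\,\|\beta-\alpha^\star\|. \tag{2}$$

This is the criterion of [1, Theorem 1], whose analysis uses unit weights and the starting point $\beta$.

To compare two images $u_0$ and $u_1$, take the pixels as vertices, $w=1$ and $\beta=u_0$. Draw an arc from $x$ to a neighbor $y$ whenever $u_1(x)\le u_1(y)$. The isotonic vectors are then the local contrast changes of $u_1$ in the sense of [1, Definition 4], and (1) determines the measure $SNR_{loc2}$ within $4.35\,\eta^2$ dB. With 4-connectivity, $G$ is planar.

### 1.2 Main results

We count arithmetic operations, comparisons and integer parts at unit cost. The data have *$B$ bits*, for an integer $B\ge1$, if $\beta\in\{0,1,\dots,2^B\}^V$.

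**Theorem 1 (Planar graphs)** *If $G$ is planar and the data have $B$ bits, an isotonic vector satisfying* (1) *can be computed deterministically in*
$$O\Big(m\Big(B+\log\frac1\eta\Big)\log^3\frac B\eta\Big)\ \text{operations.}$$

**Theorem 2 (Arbitrary graphs)** *If the data have $B$ bits, an isotonic vector satisfying* (1) *can be computed deterministically in $O(m(B+\log\frac1\eta)/\eta^2)$ operations.*

For an 8-bit image $u_0$, any image $u_1$ and 4-connectivity, Theorem 1 gives $O(m\log^4(1/\eta))$. This worst-case bound is below even the bound $O(m/\eta)$ obtained in [1] for favorable instances. Its dependence on $m$ is optimal.

**Corollary 1 (Real data)** *Let $\beta$ be real, let $w_i\ge1$ for all $i$, and set $n=\sum_iw_i$. An isotonic vector satisfying* (2) *can be computed within the bound of Theorem 2, and within that of Theorem 1 if $G$ is planar, with $B=O(\log(n/\eta))$.*

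### 1.3 Scope

The linear bounds require a fixed bit depth. For real data at fixed accuracy, we obtain $O(m\log n)$. The gain over flow methods concerns moderate accuracies, and disappears when $\eta$ is polynomially small in $m$. The algorithm of Theorem 2 is elementary, whereas that of Theorem 1 has very large constants and is of theoretical interest.

## 2 Existing approaches

### 2.1 Continuous optimization

The solver of [1] is an accelerated gradient method on the dual. An iteration only exchanges information between neighbors, so long paths slow it down. The interior point method of Kyng, Rao and Sachdeva [2] costs $m^{3/2}$ up to logarithmic factors. Chen et al. [3] reach high accuracy in time $m^{1+o(1)}$ for polynomially bounded inputs.

### 2.2 Minimum cuts

Each level set of $\alpha^\star$ solves a minimum cut problem, so one can bisect the range of values [4,5]. Combined with the recent randomized flow algorithm of Wice [6], this gives $m\log^{O(1)}(m/\eta)$ for polynomially bounded integer inputs.

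On planar graphs, the flow algorithm of Borradaile et al. [7] gives $O(m(B+\log\frac1\eta)\log^3m)$, and [8] saves a factor $(\log\log m)^2$. These are the closest results to Theorem 1, which replaces $\log m$ by $\log(B/\eta)$.

Stout [5] obtains a linear cost per bit of accuracy on trees and on two-dimensional grids with the product order. The grid of an image, however, has an arbitrary orientation. To our knowledge, no linear bound was known in that case, even for fixed $B$ and $\eta$.

### 2.3 Related approximation schemes

Repeated water-filling [9] and repeated maximal matchings [10] approximate maximum matchings in bipartite graphs. Section 3 follows this principle, with the Frank–Wolfe step sizes [11]. Our bipartite graph is the transitive closure of $G$, which is too large to be built.

Chang, Krauthgamer and Tan [12] approximate minimum $st$-cuts of undirected planar graphs in linear time by compressing small pieces. Section 4 also compresses small pieces, but has to preserve hard directed constraints.

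## 3 Isotonic regression on an arbitrary graph

### 3.1 Maximal transports

We write $u\preceq v$ if a directed path, possibly trivial, leads from $u$ to $v$. An *upper set* is a set of vertices that no arc leaves, and a *lower set* is the complement of an upper set. For a vector $a$, we let $a(X)=\sum_{i\in X}a_i$.

**Definition 1 (Transport)** A transport is a collection of nonnegative shipments, each going from a vertex $u$ to a vertex $v\succeq u$. We only store the total $\sigma_i$ sent and the total $\rho_i$ received by each vertex $i$.

Every transport satisfies $\sigma(V)=\rho(V)$, and

$$\sigma(X)\le\rho(X)\ \text{ for upper sets }X,\qquad \sum_i(\sigma_i-\rho_i)\alpha_i\le0\ \text{ for isotonic }\alpha. \tag{3}$$

**Lemma 1** *Given supplies $a\ge0$ and demands $b\ge0$, one can compute in $O(m)$ operations a transport with $\sigma\le a$ and $\rho\le b$, and an upper set $X$, such that $\sigma=a$ outside $X$ and $\rho=b$ on $X$.*

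**Algorithm 1** Maximal transport on an acyclic graph.

Maintain a directed path of unmarked vertices, with first vertex $u$ and last vertex $v$. When the path is empty, restart it from any unmarked vertex. Until all vertices are marked, apply the first applicable rule.

1. If $u$ has no supply left, prepend an unmarked in-neighbor of $u$. If there is none, mark $u$ *low* and remove it from the path.
2. If $v$ has no demand left, append an unmarked out-neighbor of $v$. If there is none, mark $v$ *high* and remove it from the path.
3. Ship as much as possible from $u$ to $v$.

*Proof* Contract the strongly connected components and run Algorithm 1. The totals of a component can be distributed freely among its members, since these reach each other.

Let $X$ be the set of high vertices. Low vertices have no supply left and high vertices have no demand left. No arc goes from a high vertex to a low one, since it would have prevented the first of the two markings. So $X$ is an upper set.

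By acyclicity, a vertex added to the path is not already on it, and a vertex leaves the path only when it is marked. Each vertex therefore enters once. Marks are permanent, so each adjacency list is scanned once. Finally, each shipment exhausts a supply or a demand. ∎

### 3.2 A dual solver

Let $h$ be the largest power of two not exceeding $\eta^2/16$. A *cell* is an interval $I=[jh,(j+1)h]$ with $j\in\mathbb Z$. Let $\mathrm{rd}(I)$ be its endpoint closer to $\mathbb Z$. The map $\mathrm{rd}$ is nondecreasing, and

$$|\mathrm{rd}(I)-y|\le(1+2h)\operatorname{dist}(y,I)\qquad\text{for all }y\in\mathbb Z. \tag{4}$$

Indeed, $|\mathrm{rd}(I)-y|=\operatorname{dist}(y,I)$ for the integer nearest to $I$, and all other integers are at distance at least $1/2$ from $I$.

For a transport $f$, define

$$Q(f)=\sum_i\frac{\sigma_i^2+\rho_i^2}{w_i},\qquad D(f)=2\sum_i\beta_i(\sigma_i-\rho_i)-Q(f).$$

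By (3), and then by maximizing each term over $\sigma_i,\rho_i\ge0$,

$$D(f)\le2\sum_i(\beta_i-\alpha_i^\star)(\sigma_i-\rho_i)-Q(f)\le\mathcal E^\star. \tag{5}$$

**Lemma 2 (Sweep)** *Assume that the data have $B$ bits. From any transport $f$, one can compute in $O(m(B+\log\frac1\eta))$ operations a transport $f'$ and an isotonic $\alpha\in[0,2^B]^V$ with $D(f')\ge D(f)$ and $\mathcal E(\alpha)\le(1+2h)^2Q(f')$.*

*Proof* We add shipments to $f$. The current levels $\beta_i^-=\beta_i-\sigma_i/w_i$ can then only decrease, and the levels $\beta_i^+=\beta_i+\rho_i/w_i$ can only increase.

We process pairs $(U,[t_0,t_1])$ recursively, starting from $(V,[0,2^B])$. Let $t$ be the midpoint of the interval. Apply Lemma 1 to $G[U]$ with supplies $w_i(\beta_i^--t)_+$ and demands $w_i(t-\beta_i^+)_+$, and add the result to $f$. Then process $(X,[t,t_1])$ and $(U\setminus X,[t_0,t])$. Stop when the set is empty or the interval is a cell. There are $B+\log_2(1/h)$ levels of recursion, each of cost $O(m)$.

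While shipping from $u$ to $v$, the derivative of $D$ is $2(\beta_u^--\beta_v^+)$. It is nonnegative because $\beta_u^-\ge t\ge\beta_v^+$.

By Lemma 1, every vertex of a pair $(U,[t_0,t_1])$ satisfies $\beta_i^-\le t_1$ and $\beta_i^+\ge t_0$. The final cell $I_i$ of vertex $i$ thus obeys $\operatorname{dist}(\beta_i,I_i)\le\max(\sigma_i,\rho_i)/w_i$. The cells are nondecreasing along arcs, since each $X$ is an upper set of $G[U]$. Take $\alpha_i=\mathrm{rd}(I_i)$ and use (4). ∎

### 3.3 Complexity analysis

*Proof of Theorem 2* Let $f_1$ be the sweep of the zero transport. Let $f_{k+1}$ be the sweep of $(1-\gamma_k)f_k$, where $\gamma_k=2/(k+3)$. Perform $K=1+\lceil16/\eta^2\rceil$ sweeps and return the best isotonic vector found.

Set $e=\min_{k\le K}Q(f_k)$. The identity
$$D((1-\gamma)f)=(1-\gamma)D(f)+\gamma(1-\gamma)Q(f)$$
gives
$$e-D(f_{k+1})\le(1-\gamma_k)\big(e-D(f_k)\big)+\gamma_k^2e .$$
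Since $D(f_1)\ge0$ and $(k+2)/(k+3)^2\le1/(k+4)$, induction yields $e-D(f_k)\le4e/(k+3)$. With (5), we get $e\le\frac{K+3}{K-1}\mathcal E^\star$. The returned vector has energy at most $(1+\eta^2/8)^2(1+\eta^2/4)\mathcal E^\star\le(1+\eta^2)\mathcal E^\star$. ∎

## 4 Isotonic regression on a planar graph

### 4.1 The binary problem

The core of Theorem 1 is the following result.

**Proposition 1 (Additive accuracy)** *Let $G$ be planar, $c\in\mathbb R^V$ and $0<\delta\le1/2$. An upper set $X$ minimizing $c(X)$ up to an error $\delta\|c\|_1$ can be computed in $O(m\log^3(1/\delta))$ operations.*

Appendix B derives from it a relative version.

**Proposition 2 (Relative accuracy)** *Let $G$ be planar, $a,b\ge0$ and $0<\epsilon\le1/2$. An upper set $X$ minimizing $a(V\setminus X)+b(X)$ up to a factor $1+\epsilon$ can be computed in $O(m\log^3(1/\epsilon))$ operations.*

To prove Proposition 1, we cut $G$ into small disks bounded by few directed paths. An upper set meets a directed path in a suffix, so a few vertices per path describe it accurately enough. The problem restricted to these vertices is so small that a slow iterative method solves it in linear time.

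We use five known facts.

- **(F1)** A maximum flow with any number of sources and sinks in a planar network of size $r$ costs $O(r\log^3r)$ operations [7]. Supplies and demands can be bounded with pendant arcs. The same cost thus suffices to minimize $c(Y)+\mathrm{cap}(Y)$, where $\mathrm{cap}(Y)$ is the capacity leaving $Y$.
- **(F2)** In a plane directed graph of size $r$ with nonnegative lengths, all distances between $q$ vertices of one face cost $O((r+q^2)\log r)$ operations [13].
- **(F3)** In a planar directed graph of size $r$, one can compute in $O(r\log r)$ operations a family of directed paths and, for each vertex, $O(\log r)$ *connections* to and from vertices of these paths. A connection from $x$ to $y$ satisfies $x\preceq y$. Moreover, $u\preceq v$ if and only if there are connections from $u$ to some $x$ and from some $y$ to $v$, with $x$ at or before $y$ on one of the paths [14].
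- **(F4)** The edges of a planar graph of size $m\ge r$ can be divided in linear time into $O(m/r)$ regions of size $O(r)$, each sharing $O(\sqrt r)$ vertices with the others [15].
- **(F5)** A tree with $m\ge r$ nodes and degrees at most 3 can be cut in linear time into $O(m/r)$ subtrees of at most $r$ nodes, each incident to at most three cut edges [16].

Fix an integer $k\ge2$, and set $r=k^{32}$ and $M=\|c\|_1$. It suffices to reach an error $O(M/k)$ in $O(m\log^3k)$ operations.

### 4.2 Constructing the pieces

We contract the strongly connected components and treat the connected components separately. We may thus assume that $G$ is simple, acyclic and connected.

**Layers.** We use the layering of Thorup [14]. Let $U_0$ be the set reachable from some vertex $v_0$. Let $U_i$ be the smallest lower set (for odd $i$) or upper set (for even $i$) containing $U_{i-1}$. The layers are $U_0$ and the sets $U_i\setminus U_{i-1}$. The successive searches cost $O(m)$ and produce a spanning tree rooted at $v_0$. Two properties hold.

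- **(L1)** Comparable vertices lie in equal or consecutive layers, because one of $U_i,U_{i+1}$ is an upper set and the other is a lower set.
- **(L2)** A path of the tree starting at the root meets each layer in a directed path, possibly empty.

**Slabs.** We apply the shifting technique of Baker [17]. Even layers are upper sets. Group them into $k$ classes by their index modulo $2k$. The union $V_0$ of some class, possibly empty, satisfies $\sum_{v\in V_0}|c_v|\le M/k$. Adding $V_0$ to an upper set gives an upper set and costs at most $M/k$. Conversely, adding $V_0$ to an upper set of $G-V_0$ gives an upper set of $G$.

It remains to treat $G-V_0$. By (L1), it splits into independent *slabs* of fewer than $2k$ consecutive layers. Errors and costs add up over the slabs, so from now on $G$, $m$ and $M$ refer to one slab. If it has at most $r$ vertices, we solve it exactly by (F1).

Otherwise, contract all earlier layers into a root. If there are none, attach a new root to $v_0$. Remove parallel edges and triangulate the resulting planar graph. We get a triangulation with a rooted spanning tree satisfying (L2). The added edges and the edges at the root are not arcs of $G$ and impose no constraint. We regard the root as an isolated vertex of $G$ with cost zero, forming its own layer.

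**Pieces.** The duals of the non-tree edges form a spanning tree on the triangles. Cut it by (F5). For one subtree, let $\Gamma$ consist of the at most three non-tree edges dual to its incident cut edges, together with the tree paths from their endpoints to the root.

The triangles of the subtree fill exactly one face of $\Gamma$. Indeed, they are connected through edges outside $\Gamma$, and each other triangle is separated from them by a fundamental cycle contained in $\Gamma$. Since $\Gamma$ is connected, this face is an open disk.

Cutting along its boundary walk gives a triangulated closed disk $H$, called a *piece*. Each occurrence of a vertex or an edge on the walk yields a separate copy. The arcs of $H$ are the copies of arcs of $G$. We write $\partial H$ for the boundary vertices and $\pi$ for the map from copies to originals. Membership in $\Gamma$ takes $O(1)$ ancestor tests, so all pieces are built in $O(m)$ operations.

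**Lemma 3** *There are $O(m/r)$ pieces, of size $O(r)$, with the following properties.*

1. *Every vertex and every arc of $G$ has a copy. A vertex with a copy in the interior of a piece has no other copy.*
2. *The set $\partial H$ is partitioned into $O(k)$ directed paths of $H$, called sides. Each vertex of $H$ is comparable in $H$ with vertices of only $O(1)$ sides.*

*Proof* The counts and the first point follow from the construction. For the second point, $\Gamma$ is a union of $O(1)$ paths whose inner vertices have degree two in $\Gamma$, each being a non-tree edge or part of a tree path from the root. The boundary walk runs along each of them at most twice. Cut these runs at the changes of layer. By (L2), we get $O(1)$ sides per layer, and (L1) completes the proof. ∎

### 4.3 The reduced problem

Give the cost $c_v$ to one copy of each vertex $v$ and the cost zero to the other copies. Let $M_H$ be the sum of the absolute costs in $H$, so that $\sum_HM_H=M$.

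For each side $\Pi$ and each vertex $v$ of $H$, put a *load* $|c_v|$ on the last vertex of $\Pi$ that reaches $v$ in $H$. Put the same load on the first vertex of $\Pi$ that $v$ reaches in $H$. Either load is omitted if the vertex does not exist. By Lemma 3, the total load in $H$ is $O(M_H)$.

The loads of $\Pi$ are found by forward searches from its vertices in reverse order, and by backward searches in direct order. Each vertex is visited at most once in each direction, and only if it is comparable with a vertex of $\Pi$. This costs $O(r)$ per piece.

Scan each side, and declare the current vertex a *portal* whenever the load accumulated since the previous portal exceeds $1/k$ of the load of the side. A side has fewer than $k$ portals, and a subpath without portals carries at most $1/k$ of its load. The set $P_H$ of portals of $H$ thus has at most $q$ elements, for an integer $q=O(k^2)$.

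For $S\subseteq P_H$ and $X\subseteq V$, define

$$F_H(S)=\min_{Y\text{ upper set of }H}\ c(Y)+M_H\,|S\,\triangle\,(Y\cap P_H)|,\qquad F(X)=\sum_HF_H\big(P_H\cap\pi^{-1}(X)\big). \tag{6}$$

Taking unions and intersections of minimizers shows that $F_H$ is submodular. Adding one element to $S$ changes it by at most $M_H$. A minimizer in (6) is a planar minimum cut, computable by (F1). The value $F(X)$ depends only on $X\cap P$, where $P=\bigcup_H\pi(P_H)$.

**Lemma 4 (Portals suffice)** *Every upper set $X$ of $G$ satisfies $F(X)\le c(X)$. From $X$, one can compute in $O(m\log^3k)$ operations an upper set $X'$ with $c(X')\le F(X)+O(M/k)$.*

*Proof* In each piece $H$, the set $Z=\pi^{-1}(X)$ is an upper set. Choosing $Y=Z$ in (6) gives the first claim.

For the second claim, compute a minimizer $Y$ for $S=Z\cap P_H$. If $Y\cap P_H\ne S$, then $F_H(S)\ge c(Y)+M_H\ge c(Z)$, and we replace $Y$ by $Z$. In both cases, $Y$ and $Z$ agree on the portals and $c(Y)\le F_H(S)$.

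Let $Z^+$ be the set of vertices of $H$ reachable from $\partial H\cap Z$. Let $Z^-$ be the set of those that reach $\partial H\setminus Z$. Then $Z^+\subseteq Z$ and $Z^-\cap Z=\emptyset$. Therefore
$$Y'=(Y\cup Z^+)\setminus Z^-$$
is an upper set that agrees with $Z$ on all of $\partial H$.

If $v\in Y'\setminus Y$, then $v$ is reached from $Z\cap\Pi$ for some side $\Pi$. The last vertex of $\Pi$ reaching $v$ belongs to $Z$. It does not belong to $Y$, since $v\notin Y$. Symmetrically, if $v\in Y\setminus Y'$, the first vertex reached by $v$ on some side belongs to $Y\setminus Z$. So $|c(Y')-c(Y)|$ is at most the total load of the sets $(Y\triangle Z)\cap\Pi$.

Both $Y\cap\Pi$ and $Z\cap\Pi$ are suffixes of $\Pi$. Their symmetric difference is thus a subpath without portals, which gives $c(Y')\le F_H(S)+O(M_H/k)$.

By Lemma 3, the sets $Y'$ of the different pieces agree on all copies of each vertex. They define an upper set $X'$ of $G$, with $c(X')=\sum_Hc(Y')$. ∎

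The next three lemmas allow us to minimize $F$. They are proved in Appendix A.

**Lemma 5 (Fast evaluation)** *After $O(r\log^3r)$ operations of preprocessing, any value $F_H(S)$ can be computed in $O(q^3)$ operations.*

**Lemma 6 (Constraints between portals)** *In $O(m\log r)$ operations, one can build a directed graph $C$ of size $|C|=O((|P|+m/\sqrt r)\log r)$ that contains $P$ and has the same reachability relation on $P$ as $G$.*

Suppose that adding a vertex $v$ changes a set function $F$ by at most $\omega_v$. A *greedy vector* of $F$ at a point $x$ with entries in $[0,1]$ is a vector $g$ such that, for all $v$ and $X$,

$$|g_v|\le\omega_v,\qquad g(X)\le F(X)-F(\emptyset),\qquad g\cdot x=\int_0^1F(\{x>t\})\,dt-F(\emptyset). \tag{7}$$

For a submodular function, Edmonds' greedy algorithm provides one: add the elements by decreasing value of $x$ and record the increments (see [18]).

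**Lemma 7 (A slow solver)** *Let $F$ be such a submodular function on the vertices of a directed graph $C$. Let $W=\sum_v\omega_v$ and let $N\ge1$ be an integer. An upper set minimizing $F$ up to an error $2W/N$ can be found in $9N^4$ iterations. Each uses one greedy vector, $N$ values of $F$ and $O(N|C|)$ other operations.*

### 4.4 Complexity analysis

*Proof of Proposition 1* Let $\omega_v$ be the sum of $M_H$ over all portals that are copies of $v$, so that $W\le qM$. Apply Lemma 7 to the graph $C$ of Lemma 6, with $N=qk=O(k^3)$.

The upper sets of $C$ and of $G$ have the same traces on $P$. Closing the trace of the result upwards in $G$ therefore gives an upper set that minimizes $F$ up to $2M/k$. Lemma 4 turns it into an upper set that minimizes $c$ up to $O(M/k)$.

The properties (7) are additive, so a greedy vector of $F$ is obtained by summing those of the $F_H$. This takes at most $q+1$ evaluations per piece. Since $|P|=O(qm/r)$ and $r=k^{32}$, all the iterations together cost
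$$O\Big(N^5\Big(|C|+\frac{q^3m}{r}\Big)\Big)=O\Big(k^{15}\,\frac{m\log k}{k^{16}}\Big)=O(m).$$
The other steps cost $O(m\log^3r)=O(m\log^3k)$. ∎

### 4.5 From two levels to all gray levels

We now bisect the range as in [4,5], but with inexact cuts. An error made at an early threshold affects many levels. We therefore place the early thresholds where cuts are cheap.

*Proof of Theorem 1* **Discretization.** Take $h$ as in Section 3.2 and write $2^B/h=2^J=L$. We look for $\alpha=h\ell$ with labels $\ell\in\{0,\dots,L\}^V$. The entries of $\alpha^\star$ lie in $[0,2^B]$. Applying $\mathrm{rd}$ to their cells shows, by (4), that some isotonic labeling has energy at most $(1+2h)^2\mathcal E^\star\le(1+\eta^2/2)\mathcal E^\star$.

For a threshold $s\in\{1,\dots,L\}$, set
$$c_i^s=w_i\big[(sh-\beta_i)^2-((s-1)h-\beta_i)^2\big],\qquad \mathrm{cost}_s(X)=\sum_{i\in X}(c_i^s)_++\sum_{i\notin X}(-c_i^s)_+ .$$
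The number $c_i^s$ is affine and increasing in $s$, and $\mathrm{cost}_s(X)-c^s(X)$ does not depend on $X$. Each $\beta_i$ is a multiple of $h$, so telescoping gives

$$\mathcal E(h\ell)=\sum_{s=1}^L\mathrm{cost}_s(\{\ell\ge s\}). \tag{8}$$

**Choice of the thresholds.** Apply Theorem 2 with accuracy $1/2$ and round the result to the nearest integers. Rounding at most doubles each residual, so we get an isotonic integer vector $z$ with $\mathcal E(z)\le5\mathcal E^\star$. Set $\mu_s=\mathrm{cost}_s(\{z\ge sh\})$. By (8), $\sum_s\mu_s\le5\mathcal E^\star$.

Let $R_0=\{1,\dots,L\}$. For $j<J$, split $R_j$ into its two alternating subsequences and let $R_{j+1}$ be the one with the smaller sum of $\mu_s$. Set $R_{J+1}=\emptyset$. Then $R_j$ is a progression of step $2^j$, and

$$\mu(R_j)\le5\cdot2^{-j}\,\mathcal E^\star. \tag{9}$$

The contribution of one vertex to such a sum is an arithmetic series. All the $R_j$ are thus found in $O(mJ)$ operations.

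**The rounds.** Let $\epsilon=\eta^2/(20(J+1))$. A threshold $s$ separates the labels $s-1$ and $s$, so $R_{j+1}$ cuts $\{0,\dots,L\}$ into intervals of at most $2^{j+1}$ labels. We perform rounds $j=J,\dots,0$. Before round $j$, every vertex is assigned one of these intervals, and the assignment is nondecreasing along arcs.

An interval is cut by at most one $s\in R_j\setminus R_{j+1}$. If there is one, and if the set $U$ of vertices assigned to the interval is nonempty, apply Proposition 2 to $\mathrm{cost}_s$ restricted to $G[U]$. Assign the resulting set $X$ to the upper part of the interval and $U\setminus X$ to the lower part.

After round 0, each vertex has a single label. The total cost is $O(mJ\log^3(1/\epsilon))$, which is the stated bound.

**The error.** Let $\Theta$ be the least energy of an isotonic labeling compatible with the current assignment. Consider one split. The optimal restricted cost is at most $\mu_s$, so

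$$c^s(X)-c^s(X')\le\epsilon\mu_s\qquad\text{for every upper set }X'\text{ of }G[U]. \tag{10}$$

Let $\ell$ attain $\Theta$ before the split and set $Y_t=\{i\in U:\ell_i\ge t\}$. Replace $\ell_i$ by $\max(\ell_i,s)$ on $X$ and by $\min(\ell_i,s-1)$ on $U\setminus X$. The new labeling is isotonic and compatible with the split.

Its level sets in $U$ are $Y_t\cap X$ for $t>s$, $X$ for $t=s$, and $Y_t\cup X$ for $t<s$. The term $t$ of (8) therefore changes by
$$\begin{aligned}
-c^t(Y_t\setminus X)&\le c^s(X)-c^s(X\cup Y_t)&&\text{if }t>s,\\
c^t(X\setminus Y_t)&\le c^s(X)-c^s(X\cap Y_t)&&\text{if }t<s,
\end{aligned}$$
and by $c^s(X)-c^s(Y_s)$ if $t=s$. By (10), each change is at most $\epsilon\mu_s$.

Only the thresholds inside the interval are affected, and there are fewer than $2^{j+1}$ of them. By (9), round $j$ increases $\Theta$ by at most $2^{j+1}\epsilon\,\mu(R_j)\le10\,\epsilon\,\mathcal E^\star$. The $J+1$ rounds add at most $\eta^2\mathcal E^\star/2$, which proves (1). ∎

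## A Proofs for the reduced problem

We first prove Lemma 5. Moving the excesses to the boundary is an idea from [7]. The description of planar flows by dual distances is classical [19].

*Proof* Turn $H$ into a network. Its arcs get the capacity $(q+2)M_H+1$, which no minimizer below can afford to cut. Their reverses and the other edges get the capacity zero. Outside the disk, attach to each portal a *terminal* of cost zero, by an edge of capacity $M_H$ in both directions. Identifying portals with their terminals, $F_H(S)$ is the minimum of $c(Y)+\mathrm{cap}(Y)$ over the sets $Y$ whose terminals are exactly $S$.

The quantity $c(Y)+\mathrm{cap}(Y)$ is unchanged if we push a flow, pass to the residual capacities, and add to each $c_v$ the net outflow of $v$. Call a non-terminal $v$ a source of supply $-c_v$ if $c_v<0$, and a sink of demand $c_v$ if $c_v>0$. We push two maximum flows, using (F1).

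The first goes from the sources to the sinks and the terminals, the latter having unlimited demand. Let $R$ be the set reachable from the remaining sources through positive residual capacities. It contains no sink and no terminal, and no residual arc leaves it.

The second goes from the terminals, with unlimited supply, to the remaining sinks. By conservation, it does not cross the boundary of $R$. Let $R'$ be the set of nodes that can then reach a remaining sink. It contains no terminal and is disjoint from $R$, and no residual arc enters it.

Replacing $Y$ by $(Y\cup R)\setminus R'$ keeps its terminals and increases neither $c(Y)$ nor $\mathrm{cap}(Y)$. With the updated costs, we deduce that
$$F_H(S)=c(R)+c(S)+\kappa(S),$$
where $\kappa(S)$ is the least residual capacity of a cut separating $S$ from the other terminals. Equivalently, $\kappa(S)$ is the largest net outflow of $S$ over the feasible flows conserved at all non-terminals. It vanishes if there are fewer than two terminals.

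Otherwise, merge the terminals into one node outside the disk. The flows above become the circulations of a connected plane graph, that is, the differences of potentials $\phi$ on its faces. Number the faces around the merged node cyclically, so that terminal $j$ has outflow $\phi_j-\phi_{j-1}$.

Let $d$ be the distance in the dual graph, with residual capacities as lengths. Values on the numbered faces extend to a feasible potential if and only if $\phi_j-\phi_i\le d(i,j)$ for all $i,j$. An extension is given by $\min_i(\phi_i+d(i,\cdot))$. Hence
$$\kappa(S)=\max\Big\{\sum_{j\in S}(\phi_j-\phi_{j-1})\ :\ \phi_j-\phi_i\le d(i,j)\ \text{ for all }i,j\Big\}.$$

The numbered faces lie on one face of the dual, so (F2) gives all the $d(i,j)$ during the preprocessing. The coefficients of the objective belong to $\{0,\pm1\}$ and sum to zero. By the triangle inequality, the dual linear program is an assignment problem of size at most $q$, solvable in $O(q^3)$ operations. ∎

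Lemma 6 is a reachability substitute in the spirit of Subramanian [20].

*Proof* Divide $G$ by (F4) and apply (F3) in each region. Keep the vertices that belong to $P$ or to another region, with their connections as arcs. On each path of the family, join the consecutive endpoints of kept connections by arcs. Let $C$ be the union of these graphs and of $P$.

The size and the cost are as stated, and every arc $(x,y)$ of $C$ satisfies $x\preceq y$ in $G$. Conversely, a path of $G$ between vertices of $P$ splits at shared vertices into subpaths that each lie in one region. By (F3), each subpath is represented in $C$. ∎

Finally, we prove Lemma 7. The method is a projected subgradient descent, in which maximal transports enforce the constraints.

*Proof* We may assume that $F(\emptyset)=0$ and $W>0$. Let $X^\star$ be an optimal upper set. We maintain a vector $x$ with entries in $[0,1]$, initially zero.

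In one iteration, for $j=1,\dots,N$, apply Lemma 1 with supplies $\omega$ on $\{x\ge j/N\}$ and demands $\omega$ on $\{x\le(j-1)/N\}$. This gives a transport $(\sigma^j,\rho^j)$ of total amount $\nu_j$ and an upper set $X_j$. We evaluate all the $F(X_j)$ and remember the best set seen so far.

Let $W_j=\omega(\{(j-1)/N<x<j/N\})$. For $t$ in this open interval, Lemma 1 gives $\omega(X_j\triangle\{x>t\})\le2\nu_j+W_j$. A greedy vector $g$ at $x$ therefore satisfies
$$g\cdot x\ge\frac1N\sum_j\big(F(X_j)-2\nu_j-W_j\big).$$
Moreover, $(\sigma^j-\rho^j)\cdot x\ge\nu_j/N$. Set $p=g+2\sum_j(\sigma^j-\rho^j)$. Using (3) and (7), we obtain
$$p\cdot x\ge\min_jF(X_j)-\frac WN,\qquad p(X^\star)\le F(X^\star),\qquad|p_v|\le3N\omega_v .$$

For each $v$ with $\omega_v>0$, replace $x_v$ by $x_v-\tau p_v/\omega_v$, clipped to $[0,1]$, where $\tau=1/(9N^3)$. Consider the potential $\Psi=\sum_v\omega_v(x_v-\mathbb 1_{X^\star}(v))^2$, which lies in $[0,W]$. If all the $F(X_j)$ exceed $F(X^\star)+2W/N$, then $p\cdot(x-\mathbb 1_{X^\star})>W/N$, and $\Psi$ decreases by more than
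$$\frac{2\tau W}{N}-9\tau^2N^2W=\frac W{9N^4}.$$
This cannot happen in each of the first $9N^4$ iterations. ∎

## B Proof of the relative accuracy

We prove Proposition 2 by trimming $a$ and $b$ until their sum is comparable with the optimum.

*Proof* Write $\mathrm{cost}(X)=a(V\setminus X)+b(X)$, and let $\nu$ be its minimum over upper sets. By (3), a transport with $\sigma\le a$ and $\rho\le b$ has total amount at most $\nu$. The set $U$ returned by Lemma 1 therefore has $\mathrm{cost}(U)\le2\nu$.

Let $K=3/\epsilon$ and apply Lemma 1 twice more.

- On $G[V\setminus U]$, use supplies $Ka$ and demands $b$. Let $b'$ be the amounts received, and let $A$ be the complement in $V\setminus U$ of the returned set.
- On $G[U]$, use supplies $a$ and demands $Kb$. Let $a'$ be the amounts sent, and let $A'$ be the returned set.

Set $a'=a$ on $V\setminus U$ and $b'=b$ on $U$. Then $A$ is a lower set of $G$ and $A'$ is an upper set of $G$. We have $b'\le b$, with equality outside $A$, and $a'\le a$, with equality outside $A'$. In addition,
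$$a'(V)+b'(V)\le(K+1)\,\mathrm{cost}(U)\le2(K+1)\nu .$$

Apply Proposition 1 with $c=b'-a'$ and $\delta=\epsilon/(6(K+1))$. It returns an upper set $X$ with $a'(V\setminus X)+b'(X)\le(1+\epsilon/3)\nu$.

The vertices of $A$ sent all of their enlarged supply, and those of $A'$ received all of their enlarged demand. By (3),
$$K\,a(A\cap X)\le b'(X),\qquad K\,b(A'\setminus X)\le a'(V\setminus X).$$
The upper set $X'=(X\cup A')\setminus A$ thus satisfies
$$\mathrm{cost}(X')\le a'(V\setminus X)+a(A\cap X)+b'(X)+b(A'\setminus X)\le(1+\epsilon/3)^2\nu\le(1+\epsilon)\nu .$$
Since $\log(1/\delta)=O(\log(1/\epsilon))$, the cost is as stated. ∎

## C Proof for real data

We prove Corollary 1.

*Proof* If $\beta$ is isotonic, return it. Otherwise let $\Delta=\max_{(i,j)\in E}(\beta_i-\beta_j)>0$. As the weights are at least 1, we have $\mathcal E^\star\ge\Delta^2/2$.

Sort the data and split them into groups at the gaps larger than $\Delta$. No arc goes from a group to a lower one, and each group has range at most $|V|\Delta$. Round the data down to multiples of $\eta\Delta/(8\sqrt n)$. The result $\tilde\beta$ satisfies $\|\tilde\beta-\beta\|\le\eta\Delta/8\le\frac\eta5\sqrt{\mathcal E^\star}$.

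The rounded ranges of the groups remain ordered, and clipping a solution on a group to its range does not increase the energy. The problem for $\tilde\beta$ therefore splits into one problem per group. After an affine change, each has integer data bounded by $8|V|\sqrt n/\eta+1$, hence $O(\log(n/\eta))$ bits.

Solve these problems with accuracy $\eta/2$ and clip the results to get $\alpha$. The projection onto a convex set and the distance to it are 1-Lipschitz, so
$$\|\alpha-\alpha^\star\|\le\Big(\frac\eta2\Big(1+\frac\eta5\Big)+\frac\eta5\Big)\sqrt{\mathcal E^\star}\le\eta\sqrt{\mathcal E^\star}.$$
The cost of sorting is within both bounds. ∎
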